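# Entropy Along the Prior Flow: A Short Proof of the Intrinsic-Bias Bound for Generative Translation Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Guided diffusion samplers need error estimates that can be evaluated without a reference posterior. Bell, Liu, Chen, and Sun supplied one for *Generative Translation Priors (GTP)*: the Kullback–Leibler error of the sampler is at most its accumulated *intrinsic bias*. In this work, we give a shorter proof of their theorem for every drift, noise schedule, and guidance strength. Earlier arguments first derive an evolution equation for the posterior path and then analyze it by repeated integration by parts or by the Feynman–Kac formula. We instead differentiate along the probability flow of the prior. Three uses of the product rule give a pointwise identity, and integrating that identity gives the theorem. The same identity also shows that the customary decay assumptions on the densities can be replaced by a one-sided growth condition on the drift. A Gaussian example confirms the formulas in closed form.

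## 1 Introduction

Bayesian imaging describes an unknown image $x\in\mathbb R^n$ through the posterior $\pi(x\mid y)\propto \ell(y\mid x)\,p(x)$, where $\ell$ is the likelihood of the measurements $y$ and $p$ is the prior. When $p$ is the terminal law of a diffusion, one can add a likelihood gradient to the drift and treat the output as a posterior sample. This procedure is generally inexact, so its error has to be quantified.

Bell et al. [1] did this for diffusions that translate one imaging modality into another. They identified an explicit function, the intrinsic bias, and proved that its expected integral along the sampler bounds the terminal *Kullback–Leibler (KL)* divergence [1, Theorem 1]. Their proof has three stages: *(i)* deriving a second-order equation for the posterior path; *(ii)* rearranging that equation for a general guidance strength; and *(iii)* differentiating the KL divergence with four integrations by parts. Methods from nonequilibrium sampling [2, 3] offer substitutes for the third stage, but they take the outcome of the first two as input.

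In this paper, we prove the theorem without deriving an equation for the posterior path. Our contributions are the following.

- We obtain a *local entropy balance* directly from the Fokker–Planck equations of the prior and the sampler. The theorem of [1] follows by integration. The complete proof is Supplement A.1–A.2 and uses no lemma from earlier work.
- As a separate consequence of the balance, we prove the bound under explicit hypotheses that impose no decay on the densities or their derivatives.

## 2 Background

This section fixes the setting of [1] and describes the known routes to the bound.

### 2.1 Likelihood Guidance & Intrinsic Bias

The prior process solves the *stochastic differential equation (SDE)*

$$
dx_t=b(x_t,t)\,dt+\sigma_t\,dB_t,\qquad t\in[0,T], \tag{1}
$$

and has marginal densities $p_t$ with $p_T=p$. A potential $g(x,t)$ with $g(x,T)=-\log\ell(y\mid x)$ defines the posterior path

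$$
\pi_t=\frac{e^{-g(\cdot,t)}\,p_t}{Z_t},\qquad Z_t=\int e^{-g(x,t)}p_t(x)\,dx, \tag{2}
$$

which ends at $\pi_T=\pi$. For a guidance strength $\alpha_t\in\mathbb R$, the sampler is

$$
dx_t=\widehat b(x_t,t)\,dt+\sigma_t\,dB_t,\qquad \widehat b=b-\alpha_t\nabla g, \tag{3}
$$

with marginal densities $\widehat\pi_t$. The Fokker–Planck equations of the two processes are

$$
\partial_tp_t=-\operatorname{div}(b\,p_t)+\tfrac{\sigma_t^2}{2}\Delta p_t,\qquad
\partial_t\widehat\pi_t=-\operatorname{div}(\widehat b\,\widehat\pi_t)+\tfrac{\sigma_t^2}{2}\Delta\widehat\pi_t. \tag{4}
$$

The intrinsic bias [1, Eq. (12)] is

$$
\begin{aligned}
\mathsf{bias}(x,t,\alpha_t)={}&-\partial_tg-b\cdot\nabla g+(\sigma_t^2-\alpha_t)\,\nabla\log p_t\cdot\nabla g\\
&+\Big(\tfrac{\sigma_t^2}{2}-\alpha_t\Big)\big(\Delta g-\|\nabla g\|^2\big)-\partial_t\log Z_t .
\end{aligned} \tag{5}
$$

We use (5) only as a definition. We write $\mathsf{KL}(\nu\,\|\,\mu)=\int\nu\log(\nu/\mu)$.

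### 2.2 Regularity Conventions

The theorem of [1] is proved under a standing assumption of sufficient regularity [1, Supplement A]. We keep that assumption and separate its two uses.

- **(R1) Smoothness.** The densities $p_t,\pi_t,\widehat\pi_t$ are positive on $\mathbb R^n\times[0,T]$, with one continuous derivative in $t$ and two in $x$. The drift $b$ is $C^1$ in $x$, and (4) holds pointwise.
- **(R2) Behavior at infinity.** The integrals that occur are finite, time derivatives pass under spatial integrals, and boundary terms at infinity vanish.

In §3.2 we check that our proof discards no boundary term beyond those discarded in [1].

### 2.3 Related Proof Techniques

**Entropy Dissipation.** Bell et al. show that $\pi_t$ solves the sampler's Fokker–Planck equation with the added source $\pi_t\,\mathsf{bias}$ [1, Propositions 1–2]. They then differentiate $\mathsf{KL}(\widehat\pi_t\,\|\,\pi_t)$. Earlier, Albergo and Vanden-Eijnden [3, Proposition 5] bounded the KL error of Langevin dynamics with added transport in terms of a transport residual. To use their argument here, one must identify that residual with (5), which is the content of [1, Proposition 2].

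**Feynman–Kac Representations.** Vaikuntanathan and Jarzynski [2] bounded the KL lag of a driven system by its dissipated work, a physical precursor of the present bound. They apply Jensen's inequality to a path-integral representation of the density ratio. Representations of this kind for guided diffusions appear in Skreta et al. [4] and Porteous et al. [5]. The Jensen step is short, but this route needs both the equation for $\pi_t$ and the Feynman–Kac theorem.

**Probability Flows & Local Balances.** Our ingredients are standard. Writing a Fokker–Planck equation as a continuity equation gives the probability flow of [6], which is used for KL estimates in [7, 8]. The expression $\Delta g+\nabla\log\pi_t\cdot\nabla g$ below is the term that converts a drift into a weight in [4, 5]. Pointwise entropy identities underlie the general relative entropy method of Michel, Mischler, and Perthame [9]. Cutoff arguments for Fokker–Planck entropy estimates are developed by Bogachev, Röckner, and Shaposhnikov [10]. What we add is an arrangement of the calculation in which the bias appears directly.

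## 3 Entropy Along the Prior Flow

We first state the local balance and then deduce the bound on the sampling error.

### 3.1 Construction of the Local Entropy Balance

Suppressing time arguments, set

$$
D=\frac{\sigma_t^2}{2},\qquad \kappa=D-\alpha_t,\qquad r=\log\frac{\widehat\pi_t}{\pi_t}.
$$

The probability-flow velocities of the prior and the sampler are

$$
v=b-D\nabla\log p_t,\qquad w=\widehat b-D\nabla\log\widehat\pi_t. \tag{6}
$$

In terms of these velocities, (4) reads

$$
\partial_tp_t+\operatorname{div}(p_tv)=0,\qquad \partial_t\widehat\pi_t+\operatorname{div}(\widehat\pi_tw)=0. \tag{7}
$$

These equations are first order, so multiplying a density by a function produces none of the cross terms that a Laplacian would. We track the quantity $\widehat\pi_t(r-1)$, whose integral is $\mathsf{KL}(\widehat\pi_t\,\|\,\pi_t)-1$.

**Proposition 1.** *Assume (R1), and let $J=\widehat\pi_t\,(rw-v-\kappa\nabla g)$. At every $(x,t)$,*

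$$
\partial_t\big(\widehat\pi_t(r-1)\big)+\operatorname{div}J=-\widehat\pi_t\big(\mathsf{bias}+D\|\nabla r\|^2\big). \tag{8}
$$

*Proof.* The calculation is in Supplement A.1. ∎

The flux $J$ only moves entropy in space, and the square only dissipates it. The bias is therefore the sole term that can increase the KL divergence.

### 3.2 Theoretical Analysis of the Sampling Error

Integrating (8) gives the main theorem of [1].

**Theorem 1** (Bell, Liu, Chen, and Sun). *Let $\pi_t$ be the path (2), with $\pi_T=\pi$, and let $\widehat\pi_t$ be the marginals of (3), with $\widehat\pi_0=\pi_0$. Under the conventions of §2.2,*

$$
\mathsf{KL}(\widehat\pi_T\,\|\,\pi)\le-\int_0^T\mathbb E_{\widehat\pi_t}\big[\mathsf{bias}(x,t,\alpha_t)\big]\,dt
\le\left|\int_0^T\mathbb E_{\widehat\pi_t}\big[\mathsf{bias}(x,t,\alpha_t)\big]\,dt\right|. \tag{9}
$$

*Proof.* The integration is carried out in Supplement A.2. ∎

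No relation between $\alpha_t$ and $\sigma_t$ is required, and $\sigma_t$ may vanish. The only boundary term in the proof is that of $J$. By (2) and (6),

$$
J=r\,\widehat\pi_t\widehat b-\widehat\pi_t\widehat b-D\,r\,\nabla\widehat\pi_t+D\,\frac{\widehat\pi_t}{\pi_t}\nabla\pi_t .
$$

These are the four fields whose boundary terms are dropped in [1, Supplement, Eqs. (11)–(12)]. The shorter proof thus needs no additional decay.

Our argument is still one of entropy dissipation, and the spatial integral of (8) is the identity reached in [1, Supplement, Eq. (12)]. The saving lies in the derivation, as Table 1 shows. We never expand the Laplacian of a product or introduce an unnormalized density, and all values of $\alpha_t$ are handled at once.

| Route to (9) | Equation for $\pi_t$ derived first | Remaining steps |
|---|---|---|
| Bell et al. [1] | Yes, in two propositions | KL derivative, four integrations by parts |
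| Adapting [3] | Yes, to identify the residual | KL derivative, integrations by parts |
| Adapting [2], with [4, 5] | Yes, to identify the path weight | Feynman–Kac theorem, conditioning, Jensen's inequality |
| This paper | No | Three product rules, one use of the divergence theorem |

*Table 1: Ingredients of each proof, starting from the Fokker–Planck equations (4).*

Condition (R2) involves the sampler's density, which is usually unknown. Because (8) holds pointwise, it can be localized, and (R2) can be exchanged for a standard non-explosion condition. This refinement is not needed for Theorem 1.

**Proposition 2.** *Assume (R1) and $\widehat\pi_0=\pi_0$. Suppose that $\sigma_t$ is bounded, that $x\cdot\widehat b(x,t)\le C(1+\|x\|^2)$ for a constant $C\geq 0$, and that $\int_0^T\mathbb E_{\widehat\pi_t}|\mathsf{bias}|\,dt<\infty$. Then (9) holds without (R2).*

*Proof.* The localization is given in Supplement A.3. ∎

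## 4 Closed-Form Validation of the Bound

We check the result on a model in which both sides of (9) are explicit.

**Setup.** Let $n=1$, $b=-x$, $\sigma_t^2=2$, and $p_t=\mathcal N(0,1)$. The potential $g(x,t)=-m_tx$ gives $\pi_t=\mathcal N(m_t,1)$. Put $c_t=m_t'+(1-\alpha_t)m_t$. Then (5) reduces to $\mathsf{bias}=c_t(x-m_t)$. The sampler has law $\widehat\pi_t=\mathcal N(m_t+\delta_t,1)$, where $\delta_t'=-\delta_t-c_t$ and $\delta_0=0$.

**Validation Results.** Here $\mathsf{KL}(\widehat\pi_t\,\|\,\pi_t)=\delta_t^2/2$ and $\nabla r=\delta_t$. Direct computation gives

$$
-\int_0^T\mathbb E_{\widehat\pi_t}[\mathsf{bias}]\,dt=\int_0^T(\delta_t'+\delta_t)\,\delta_t\,dt=\frac{\delta_T^2}{2}+\int_0^T\delta_t^2\,dt,
$$

in agreement with the integral of (8). For $\alpha_t=1$ and $m_t=-(t+t^2/2)/T$, we have $\delta_t=t/T$. The error is then $1/2$ and the bound is $1/2+T/3$. Letting $T\to0$ shows that the constant $1$ in (9) cannot be lowered.

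## 5 Conclusion

We gave a short proof of the intrinsic-bias bound of Bell et al. in its full generality. Along the probability flow of the prior, the bias is the source term of a local entropy balance that follows from the product rule. Integrating the balance proves the theorem, and localizing it removes the decay assumptions for drifts with one-sided linear growth.

---

# Supplementary Material

## A Technical Proofs

**Notations.** Let $G=g+\log Z_t$, so that $\nabla G=\nabla g$ and

$$
\pi_t=p_te^{-G},\qquad \widehat\pi_t=p_te^{r-G}.
$$

A dot denotes the derivative along the prior flow: $\dot f=\partial_tf+v\cdot\nabla f$.

### A.1 Proof of Proposition 1

We have $\sigma_t^2-\alpha_t=D+\kappa$ and $\nabla\log\pi_t=\nabla\log p_t-\nabla g$. Collecting the multiples of $\kappa$ in definition (5) gives

$$
\mathsf{bias}=-\dot G+\kappa\big(\Delta g+\nabla\log\pi_t\cdot\nabla g\big). \tag{S1}
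$$

Substituting $\widehat\pi_t=p_te^{r-G}$ into (6) gives $w=v+\kappa\nabla g-D\nabla r$.

Apply the product rule to $\widehat\pi_t\,r$, to $\widehat\pi_t=p_t\,e^{r-G}$, and to $\widehat\pi_t\nabla g$. The first line below uses the sampler's equation in (7), the second uses the prior's, and the third uses $\nabla\log\widehat\pi_t=\nabla\log\pi_t+\nabla r$:

$$
\begin{aligned}
\partial_t(\widehat\pi_tr)+\operatorname{div}(\widehat\pi_t\,r\,w)&=\widehat\pi_t\big(\dot r+\kappa\,\nabla g\cdot\nabla r-D\|\nabla r\|^2\big),\\
\partial_t\widehat\pi_t+\operatorname{div}(\widehat\pi_t\,v)&=\widehat\pi_t\big(\dot r-\dot G\big),\\
\operatorname{div}(\widehat\pi_t\nabla g)&=\widehat\pi_t\big(\Delta g+\nabla\log\pi_t\cdot\nabla g+\nabla g\cdot\nabla r\big).
\end{aligned}
$$

From the first line, subtract the second line and $\kappa$ times the third. The left side becomes that of (8). On the right, the terms $\dot r$ and $\nabla g\cdot\nabla r$ cancel, and by (S1) what remains is $-\widehat\pi_t(\mathsf{bias}+D\|\nabla r\|^2)$. ∎

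### A.2 Proof of Theorem 1

Integrate (8) over $\mathbb R^n$. By (R2), the divergence contributes zero and

$$
\frac{d}{dt}\mathsf{KL}(\widehat\pi_t\,\|\,\pi_t)=-\mathbb E_{\widehat\pi_t}\big[\mathsf{bias}+D\|\nabla r\|^2\big]\le-\mathbb E_{\widehat\pi_t}[\mathsf{bias}].
$$

Integrating over $[0,T]$, with $\widehat\pi_0=\pi_0$ and $\pi_T=\pi$, gives (9). ∎

### A.3 Proof of Proposition 2

**Truncation.** Let $\mathcal Au=\partial_tu+\operatorname{div}(\widehat b\,u)-D\Delta u$, so that $\mathcal A\widehat\pi_t=0$. For any $f$ that is $C^1$ in $t$ and $C^2$ in $x$, (6) and (7) give

$$
\begin{aligned}
\mathcal A(\widehat\pi_tf)&=\partial_t(\widehat\pi_tf)+\operatorname{div}\big(\widehat\pi_t(fw-D\nabla f)\big)\\
&=\widehat\pi_t(\partial_tf+w\cdot\nabla f)-D\operatorname{div}(\widehat\pi_t\nabla f).
\end{aligned} \tag{S2}
$$

For $f=r-1$, the flux in the first line is $J$, because $w+D\nabla r=v+\kappa\nabla g$. Proposition 1 therefore says that $\mathcal A(\widehat\pi_tr)=-\widehat\pi_t(\mathsf{bias}+D\|\nabla r\|^2)$. For smooth $\psi$, the chain rule in the second line of (S2) yields

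$$
\mathcal A\big(\widehat\pi_t\psi(r)\big)=\psi'(r)\,\mathcal A(\widehat\pi_tr)-D\,\widehat\pi_t\,\psi''(r)\|\nabla r\|^2 .
$$

Fix $\varepsilon\in(0,1]$ and choose

$$
\psi(r)=\log\big(1+e^{-r}/\varepsilon\big),\qquad \xi_t=\widehat\pi_t\psi(r),\qquad \theta=(1+\varepsilon e^{r})^{-1}\in(0,1).
$$

Then $0\le\xi_t\le\pi_t/\varepsilon$, $\psi'=-\theta$, and $\psi''=\theta(1-\theta)$. Hence

$$
\mathcal A\xi_t=\widehat\pi_t\big(\theta\,\mathsf{bias}+D\theta^2\|\nabla r\|^2\big)\ge\widehat\pi_t\,\theta\,\mathsf{bias}. \tag{S3}
$$

**Spatial Cutoff.** Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $R\ge1$, put $\chi_R(x)=\chi(\|x\|^2/R^2)$. Since $\chi'\le0$, the growth condition and the boundedness of $D$ imply

$$
\widehat b\cdot\nabla\chi_R+D\Delta\chi_R\ge-C'\,\mathbf 1_{\{\|x\|\ge R\}},
$$

with $C'$ independent of $R$ and $t$. Multiply (S3) by the compactly supported function $\chi_R$ and integrate by parts:

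$$
\int\chi_R\,(\xi_T-\xi_0)\ge\int_0^T\mathbb E_{\widehat\pi_t}[\chi_R\,\theta\,\mathsf{bias}]\,dt-\frac{C'}{\varepsilon}\int_0^T\!\!\int_{\|x\|\ge R}\pi_t\,dx\,dt .
$$

Let $R\to\infty$. Dominated convergence applies to each term, and the last one tends to zero. Since $r(\cdot,0)=0$, we have $\int\xi_0=\log(1+1/\varepsilon)$. Rearranging gives

$$
\mathbb E_{\widehat\pi_T}\big[-\log(\varepsilon+e^{-r})\big]+\log(1+\varepsilon)\le-\int_0^T\mathbb E_{\widehat\pi_t}[\theta\,\mathsf{bias}]\,dt .
$$

**Removing the Truncation.** As $\varepsilon\downarrow0$, the function $-\log(\varepsilon+e^{-r})$ increases to $r$. It is bounded below by $-e^{-r}$, whose $\widehat\pi_T$-expectation is $-1$. By monotone convergence, the left side tends to $\mathsf{KL}(\widehat\pi_T\,\|\,\pi)$. On the right, $\theta\uparrow1$ and the bias is integrable, so dominated convergence gives (9). ∎
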